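\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem_no}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\C}{\mathcal{C}}
\newcommand*{\D}{\mathcal{D}}
\newcommand*{\F}{\mathcal{F}}
\newcommand*{\GG}{\mathcal{G}}
\newcommand*{\HH}{\mathcal{H}}
\newcommand*{\T}{\mathcal{T}}
\newcommand*{\UU}{\mathcal{U}}
\newcommand*{\V}{\mathcal{V}}
\newcommand*{\PP}{\mathbb{P}}
\newcommand*{\dom}{\operatorname{dom}}
\newcommand*{\im}{\operatorname{im}}
\DeclareMathOperator*{\colim}{colim}
\newcommand*{\CompHaus}{\mathsf{CompHaus}}
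\newcommand*{\Profinite}{\mathsf{Profinite}}
\newcommand*{\Stonean}{\mathsf{Stonean}}
\newcommand*{\ABfour}{\mathrm{AB4}^{*}}
\newcommand*{\ABsix}{\mathrm{AB6}}

\title{Exact products and the coherent topology of condensed mathematics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Condensed abelian groups are the abelian sheaves for the coherent topology on compact Hausdorff spaces. This topology is subcanonical, and its abelian sheaves satisfy Grothendieck's axioms $\ABfour$ (products are exact) and $\ABsix$. We prove that it is the finest subcanonical topology satisfying either axiom, on compact Hausdorff, profinite and Stonean spaces alike. We also determine, to within one cardinal, how large the products must be. For a subcanonical topology and an infinite cardinal $\kappa$, exactness of products with $\min(2^\kappa,\kappa^{++})$ factors forces every covering sieve on a space of density at most $\kappa$ to contain a finite jointly surjective family, and we construct topologies showing that $\kappa$ factors never suffice. For separable spaces, the least sufficient number of factors is $\aleph_1$ under the continuum hypothesis and $\aleph_2$ under the Proper Forcing Axiom.
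\end{abstract}

\maketitle

\section{Introduction}
Condensed mathematics \cite{condensed} rests on the choice of a Grothendieck topology: a family of maps of compact Hausdorff spaces covers when finitely many of its members are jointly surjective. This \emph{coherent topology} has two features on which the theory depends. It is subcanonical, so that spaces can be regarded as sheaves. Moreover, products of abelian sheaves are exact ($\ABfour$) and distribute over filtered colimits ($\ABsix$), see \cite[Lecture~II]{condensed}.

Asgeirsson, Brasca, Kuhn, Nuccio and Topaz \cite{foundations} worked out the categorical foundations of this choice. They proved that the regular, extensive and coherent topologies are subcanonical under minimal hypotheses, described their covering sieves, and pointed out that their description of sheaves on Stonean spaces leads to Grothendieck's axioms. The coherent topology is the finest of the three, and one can ask how many further covers may be added before these conclusions fail.

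Subcanonicity alone leaves room. In Johnstone's topological topos \cite{johnstone}, a convergent sequence has covers with no finite subcover, and Lester \cite[Proposition~4.7]{lester} identified the canonical covers of compactly generated weakly Hausdorff spaces with the families inducing a quotient map. It is not hard to deduce that the coherent topology has proper subcanonical refinements. The purpose of this paper is to show that either of the two axioms on products excludes all of them, and to measure how much of the axiom is needed.

The link between exact products and intersections of covering sieves is classical. It underlies Roos's theorem on Grothendieck categories satisfying both $\ABfour$ and $\ABsix$ \cite{roos}, which Kanda \cite{kanda} used to show that a divisorial noetherian scheme with exact products of quasi-coherent sheaves is affine; the counterpart for sheaves of sets is due to Kelly and Lawvere \cite{kelly-lawvere}. Conditions giving exactness for a bounded number of factors appear in \cite[\S3.1]{proetale}, \cite{kerz} and \cite{espindola-kanalas}, and set-theoretic methods were applied to derived limits in condensed mathematics in \cite{bergfalk}. We know of no earlier maximality theorem for the coherent topology of the kind proved here.

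The paper is organized as follows. In~\S\ref{sec:preliminaries} we fix the terminology. In~\S\ref{sec:subcanonical} we show that exact products allow many covers to be refined at once (Proposition~\ref{prop:refine}), and we use Shelah's club guessing to find a small family of covers for which this is impossible (Proposition~\ref{prop:collapse}). In~\S\ref{sec:test} we give a method for building topologies from classes of filters. It is applied twice in~\S\ref{sec:topologies}, the second time under the Proper Forcing Axiom (PFA). In~\S\ref{sec:condensed} we deduce the main theorems, which are the following.

Let $R$ be a nonzero ring, and let $\C$ be one of these categories:
\begin{itemize}
\item $\CompHaus$, the compact Hausdorff spaces;
\item $\Profinite$, the totally disconnected ones;
\item $\Stonean$, the extremally disconnected ones.
\end{itemize}
We say that a topology on $\C$ satisfies $\ABfour$ or $\ABsix$ if its sheaves of $R$-modules do. A subscript $\lambda$ restricts the axiom to products with at most $\lambda$ factors. A sieve is called \emph{coherent} if it contains a finite jointly surjective family. The three results below are Theorems~\ref{thm:finest}, \ref{thm:bounds} and~\ref{thm:independence}.

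\begin{theorem_no}
The coherent topology is the finest subcanonical topology on $\C$ satisfying $\ABfour$. It is also the finest one satisfying $\ABsix$.
\end{theorem_no}

\begin{theorem_no}
Let $\kappa$ be an infinite cardinal and let $\lambda=\min(2^\kappa,\kappa^{++})$.
\begin{itemize}
\item If a subcanonical topology on $\C$ satisfies $\ABfour_\lambda$ or $\ABsix_\lambda$, then all its covering sieves on spaces of density at most $\kappa$ are coherent.
\item There is a subcanonical refinement of the coherent topology on $\C$ which satisfies $\ABfour_\kappa$ and $\ABsix_\kappa$ and has a covering sieve on $\beta\kappa$ that is not coherent.
\end{itemize}
\end{theorem_no}

\begin{theorem_no}
The following statement is true under the continuum hypothesis and false under \textup{PFA}: for every subcanonical topology on $\C$ satisfying $\ABfour_{\aleph_1}$, all covering sieves on separable spaces are coherent. The same holds with $\ABsix_{\aleph_1}$ in place of $\ABfour_{\aleph_1}$.
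\end{theorem_no}

In the first theorem the competing topologies are not assumed to be comparable with the coherent one. Thus the finiteness of covers in the definition of a condensed set is a consequence of two properties that do not mention finiteness. By the second theorem, no bound on the number of factors can be imposed in this characterization.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Size issues}
As in \cite[\S2.5]{foundations} and \cite{pyknotic}, we fix a Grothendieck universe. Spaces, the ring $R$, cardinals and index categories belong to it, while sheaves may take larger values, so that sheafification exists. The results of this paper have not been formalized.

\subsection{Sieves and ideals}
The category $\C$ and the nonzero ring $R$ are fixed throughout. We use the terminology of \cite[\S3]{foundations} for sieves and topologies. The covering sieves of the coherent topology are exactly the coherent sieves, by \cite[Lemmas~4.8 and~4.9, Propositions~4.13 and~6.10]{foundations}, and its sheaves preserve finite products \cite[Theorem~7.4]{foundations}.

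For a set $A$ we write $\beta A$ for the Stonean space of ultrafilters on $A$, and for a space $X$ we write $X^\delta$ for its underlying set. If $X$ is compact Hausdorff, then $\lim\colon\beta X^\delta\to X$ is a continuous surjection. Stonean spaces are projective in $\CompHaus$ \cite{gleason}. The \emph{density} of a space is the least cardinality of a dense subset.

\begin{definition}
An \emph{ideal} on a compact Hausdorff space $X$ is a nonempty set of closed subsets of $X$ that is stable under finite unions and under passing to closed subsets. If $S$ is a sieve on an object $X$ of $\C$, we denote by $I(S)$ the ideal generated by the images of the members of $S$.
\end{definition}

Thus $S$ is coherent if and only if $X\in I(S)$.

\subsection{Grothendieck's axioms}
\begin{definition}
Let $\T$ be a topology on $\C$ and $\lambda$ an infinite cardinal.
\begin{enumerate}[label=\alph*)]
\item $\T$ \emph{satisfies} $\ABfour_\lambda$ if every product of at most $\lambda$ epimorphisms of sheaves of $R$-modules is an epimorphism.
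\item $\T$ \emph{satisfies} $\ABsix_\lambda$ if, for every family of at most $\lambda$ filtered categories $D_i$ and functors $M_i$ from $D_i$ to sheaves of $R$-modules, the canonical map
\[
\colim_{(d_i)\in\prod_i D_i}\ \prod_i M_i(d_i)\longrightarrow \prod_i\ \colim_{d\in D_i} M_i(d)
\]
is an isomorphism.
\end{enumerate}
We omit the subscript when the condition holds for all $\lambda$.
\end{definition}

Recall that the epimorphisms of sheaves are the locally surjective maps, and that a map of presheaves becomes invertible after sheafification exactly when it is locally injective and locally surjective.

\section{Subcanonical topologies}\label{sec:subcanonical}
In this section $\T$ is an arbitrary subcanonical topology on $\C$.

\subsection{Simultaneous refinement}
\begin{proposition}\label{prop:refine}
Suppose that $\T$ satisfies $\ABfour_\lambda$ or $\ABsix_\lambda$. Let $X$ be a profinite object of $\C$ with a covering sieve that is not coherent, and let $(g_i\colon Z\to X)_i$ be a family of at most $\lambda$ morphisms of $\C$. Then there is a covering sieve $S'$ on $Z$ such that none of the maps $g_i\circ h$, for $h\in S'$, is surjective.
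\end{proposition}

The proof requires two lemmas.

\begin{lemma}\label{lem:points}
Let $S$ be a covering sieve on an object $X$.
\begin{enumerate}[label=\textup{\alph*)}]
\item Every map from the one-point space to $X$ belongs to $S$.
\item Let $\varphi$ be a function from $X$ to a set. If $\varphi\circ s$ is locally constant for all $s\in S$, then $\varphi$ is locally constant. In particular it has finite image.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x\colon *\to X$. The sieve $x^*S$ covers $*$. If all its members had empty domain, the two maps $*\to\{0,1\}$ would agree on it, although $\{0,1\}$ represents a sheaf. So some member has nonempty domain. That member has a section, hence $x^*S$ contains the identity and $x\in S$.

For b), let $\chi$ be the characteristic function of a fibre of $\varphi$. The maps $\chi\circ s$ form a compatible family of continuous maps to $\{0,1\}$. Its amalgamation is continuous, and equals $\chi$ by a).
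\end{proof}

For a topological space $E$, let $R^{(E)}$ be the free $R$-module on symbols $[e]$, for $e\in E$. By Lemma~\ref{lem:points}~a), the presheaf sending $Y$ to the module of all functions $Y\to R^{(E)}$ is a sheaf. Let $L_E$ be the subsheaf of those functions which, locally for $\T$, have the form
\[
y\longmapsto \sum_{k=1}^n r_k\,[h_k(y)]
\]
with $r_k\in R$ and with $h_k$ continuous maps to $E$. This is functorial in $E$. A continuous map $h\colon Y\to E$ defines a section $[h]\in L_E(Y)$.

\begin{lemma}\label{lem:support}
Let $E=\coprod_a E_a$ be a topological disjoint union of profinite spaces, and let $m\in L_E(Y)$. Then finitely many of the $E_a$ together contain the supports of all the elements $m(y)$, for $y\in Y$.
\end{lemma}
\begin{proof}
Let $A$ be the set of indices $a$ for which there is $y_a\in Y$ such that the support of $m(y_a)$ intersects $E_a$. For $a\in A$, choose a clopen set $U_a\subseteq E_a$ containing exactly one point of this finite support. Define a linear map $\sigma\colon R^{(E)}\to R^{(A)}$ by $\sigma[e]=[a]$ if $e\in U_a$, and $\sigma[e]=0$ if $e$ lies in no $U_a$. The function $e\mapsto\sigma[e]$ is locally constant, so $\sigma\circ m$ has finite image by Lemma~\ref{lem:points}~b). For every $a\in A$, the coefficient of $[a]$ in $\sigma(m(y_a))$ is nonzero. Hence $A$ is finite.
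\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:refine}]
Let $S$ be the given sieve and put $I=I(S)$, so that $X\notin I$. Put $E=\coprod_{F\in I}F$. Given maps $h_1,\dots,h_n\colon Y\to X$, the sieve $\bigcap_k h_k^*S$ covers $Y$, and after restriction along any of its members all the $h_k$ take values in a single member of $I$. It follows that both maps
\[
L_E\longrightarrow L_X\qquad\text{and}\qquad \colim_{F\in I}L_F\longrightarrow L_X
\]
are epimorphisms. The second is an isomorphism, because the $L_F$ form a directed family of subsheaves of $L_X$. Consider the section $([g_i])_i$ of $\prod_i L_X$ over $Z$.

If $\ABfour_\lambda$ holds, there is a covering sieve $S'$ on $Z$ such that, for every $h\colon Y\to Z$ in $S'$ and every $i$, the section $[g_i\circ h]$ lifts to $L_E(Y)$. Since $R\neq0$, Lemma~\ref{lem:support} shows that $\im(g_i\circ h)$ lies in a finite union of members of $I$.

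If $\ABsix_\lambda$ holds, there is a covering sieve $S'$ on $Z$ such that, for every $h\colon Y\to Z$ in $S'$, there are $F_i\in I$ with $[g_i\circ h]\in L_{F_i}(Y)$ for all $i$. Then $\im(g_i\circ h)\subseteq F_i$.

In both cases $\im(g_i\circ h)\in I$, so this image is not $X$.
\end{proof}

\subsection{Maps onto $\beta\kappa$}
\begin{proposition}\label{prop:collapse}
Let $\kappa$ be an infinite cardinal. There are a Stonean space $Z$, an open subset $W\subseteq Z$ that is not closed, and a family of at most $\min(2^\kappa,\kappa^{++})$ continuous maps $g_i\colon Z\to\beta\kappa$ with the following property: if $F\subseteq Z$ is closed and $F\cap W$ is not closed, then $g_i(F)=\beta\kappa$ for some $i$.
\end{proposition}

The bound $\kappa^{++}$ comes from club guessing, a \emph{club} being a closed unbounded set. The next lemma and its proof are a variant of Shelah's argument \cite[Chapter~III]{shelah}, arranged to include singular $\kappa$.

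\begin{lemma}\label{lem:guessing}
Let $\kappa$ be an infinite cardinal. There are a regular cardinal $\theta>\kappa$ and a family $\D$ of at most $\min(2^\kappa,\kappa^{++})$ subsets of $\theta$, each of cardinality $\kappa$, such that every club in $\theta$ contains a member of $\D$.
\end{lemma}
\begin{proof}
The bound $2^\kappa$ is attained by $\theta=\kappa^+$ with all its subsets of cardinality $\kappa$. It remains to attain the bound $\kappa^{++}$, for which we take $\theta=\kappa^{++}$.

For $0<\delta<\theta$ choose a surjection $e_\delta\colon\kappa^+\to\delta$, and let $\mathcal A$ consist of the images under the maps $e_\delta$ of the proper initial segments of $\kappa^+$. Then $|\mathcal A|\le\theta$, the members of $\mathcal A$ have cardinality at most $\kappa$, and every subset of $\theta$ of cardinality $\kappa$ is contained in one of them. For a club $C$ and $A\in\mathcal A$, put
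\[
D(A,C)=\{\sup(C\cap(\alpha+1)) : \alpha\in A\}\setminus\{0\}.
\]
This is a subset of $C$ containing $(A\cap C)\setminus\{0\}$. Let $\D_C$ be the family of those sets $D(A,C)$ that have cardinality $\kappa$. We claim that some $\D_C$ is as required.

Otherwise we can construct a decreasing sequence of clubs $(C_\xi)_{\xi<\kappa^+}$, taking intersections at limit stages, such that $C_{\xi+1}$ contains no member of $\D_{C_\xi}$. The intersection $C$ of this sequence is a club, so there is $A\in\mathcal A$ with $|A\cap C|=\kappa$. For each $\alpha\in A$, the ordinal $\sup(C_\xi\cap(\alpha+1))$ is a nonincreasing function of $\xi$, and is therefore eventually constant. As $|A|<\kappa^+$, there is $\xi$ with
\[
D(A,C_\xi)=D(A,C_{\xi+1})\subseteq C_{\xi+1}.
\]
This set contains $(A\cap C)\setminus\{0\}$, so it belongs to $\D_{C_\xi}$. This contradicts the choice of $C_{\xi+1}$.
\end{proof}

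\begin{proof}[Proof of Proposition~\ref{prop:collapse}]
Take $\theta$ and $\D$ from Lemma~\ref{lem:guessing}. Put $Z=\beta\theta$ and $W=\bigcup_{\alpha<\theta}\beta\alpha$, the set of ultrafilters containing a bounded subset of $\theta$. This is a dense open proper subset of $Z$. For $D\in\D$, list the first $\kappa$ elements of $D$ increasingly as $(d_\nu)_{\nu<\kappa}$. Let $g_D\colon Z\to\beta\kappa$ extend the function $\theta\to\kappa$ that equals $\nu$ on the interval $[d_\nu,d_{\nu+1})$ and equals $0$ outside these intervals.

Let $F$ be closed, with $F\cap W$ not closed. For every $\alpha<\theta$ we have $F\cap W\not\subseteq\beta\alpha$, since $F\cap\beta\alpha$ is closed. So there are $p_\alpha\in F$ and $\varphi(\alpha)<\theta$ with $[\alpha,\varphi(\alpha))\in p_\alpha$. The ordinals below $\theta$ that are closed under $\varphi$ form a club, which contains some $D\in\D$. For this $D$ we have $\varphi(d_\nu)<d_{\nu+1}$, and hence $g_D(p_{d_\nu})=\nu$, for all $\nu<\kappa$. Thus $g_D(F)$ is closed and dense in $\beta\kappa$.
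\end{proof}

\section{Test classes}\label{sec:test}
We turn to the construction of topologies. The idea of describing covers through filters is borrowed from the theory of bi-quotient maps and their relatives \cite{michael}. All filters are proper, and a filter on a space means a filter on its underlying set. A set \emph{meets} a filter if it intersects every member. If a finite union of sets meets a filter, then so does one of the sets. We write $f_*\GG$ for the image of a filter $\GG$ under a function $f$.

\begin{definition}\label{def:test}
A \emph{test class} $\Phi$ assigns to each compact Hausdorff space $X$ a set $\Phi(X)$ of filters on $X$, containing the principal ultrafilters, such that for every continuous map $f\colon Y\to X$ of compact Hausdorff spaces:
\begin{enumerate}[label=TC-\arabic*)]
\item\label{tc:push} if $\GG\in\Phi(Y)$, then $f_*\GG\in\Phi(X)$;
\item\label{tc:lift} if $\F\in\Phi(X)$ and $f(Y)$ meets $\F$, then $f_*\GG\supseteq\F$ for some $\GG\in\Phi(Y)$.
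\end{enumerate}
An ideal $I$ on $X$ is \emph{$\Phi$-covering} if every filter in $\Phi(X)$ is met by a member of $I$. We denote by $\T_\Phi$ the collection of sieves $S$ in $\C$ for which $I(S)$ is $\Phi$-covering.
\end{definition}

Equivalently, a sieve $S$ on $X$ lies in $\T_\Phi$ if every filter in $\Phi(X)$ is met by the image of a member of $S$. A union of test classes is again a test class.

\begin{proposition}\label{prop:topology}
For every test class $\Phi$, the collection $\T_\Phi$ is a Grothendieck topology on $\C$ containing the coherent topology.
\end{proposition}
\begin{proof}
Coherent sieves, and in particular top sieves, lie in $\T_\Phi$. Let $S\in\T_\Phi$ be a sieve on $X$.

Let $f\colon Y\to X$ be a morphism and $\GG\in\Phi(Y)$. By \ref{tc:push} there is $s\in S$ whose image meets $f_*\GG$, and then $f^{-1}(\im s)$ meets $\GG$. A surjection from a Stonean space onto the compact Hausdorff space $Y\times_X\dom s$ yields a member of $f^*S$ with image $f^{-1}(\im s)$. So $f^*S\in\T_\Phi$.

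Let $S'$ be a sieve on $X$ with $s^*S'\in\T_\Phi$ for all $s\in S$, and let $\F\in\Phi(X)$. Choose $s\in S$ whose image meets $\F$, then $\GG\in\Phi(\dom s)$ with $s_*\GG\supseteq\F$ by \ref{tc:lift}, and then $t\in s^*S'$ whose image meets $\GG$. The image of $s\circ t\in S'$ meets $\F$. So $S'\in\T_\Phi$.
\end{proof}

\begin{definition}
Given an ideal $I$ on $X$, a subset $A\subseteq X$ is \emph{$I$-closed} if $A\cap F$ is closed for all $F\in I$. A test class $\Phi$ \emph{detects closed sets} if, for every $\Phi$-covering ideal $I$, all $I$-closed sets are closed. It is \emph{$\lambda$-stable} if the intersection of at most $\lambda$ $\Phi$-covering ideals on a space is always $\Phi$-covering.
\end{definition}

\begin{proposition}\label{prop:criterion}
Let $\Phi$ be a test class.
\begin{enumerate}[label=\textup{\alph*)}]
\item If $\Phi$ detects closed sets, then the presheaf of continuous maps to any topological space is a sheaf for $\T_\Phi$. In particular, $\T_\Phi$ is subcanonical.
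\item If $\Phi$ is $\lambda$-stable, then $\T_\Phi$ satisfies $\ABfour_\lambda$ and $\ABsix_\lambda$.
\end{enumerate}
\end{proposition}
\begin{proof}
a) A covering sieve $S$ on $X$ contains all points of $X$, because $\Phi(X)$ contains the principal ultrafilters. A compatible family for $S$ of continuous maps to a space $E$ is therefore the same as a function $\varphi\colon X\to E$ such that $\varphi\circ s$ is continuous for all $s\in S$. If $K\subseteq E$ is closed, then $\varphi^{-1}(K)\cap\im s=s((\varphi\circ s)^{-1}(K))$ is compact. So $\varphi^{-1}(K)$ is $I(S)$-closed, hence closed, and $\varphi$ is continuous.

b) Let $(P_i\to Q_i)_i$ be at most $\lambda$ locally surjective maps between presheaves of $R$-modules that preserve finite products. We claim that their product is locally surjective. Given $q_i\in Q_i(X)$, let $S_i$ be the covering sieve of maps along which $q_i$ lifts to $P_i$, and put $I=\bigcap_i I(S_i)$. Let $S$ be the sieve generated by the maps $h\colon Y\to X$ with $Y$ Stonean and $\im h\in I$. Then $I(S)=I$, so $S$ covers. For such a map $h$ and each $i$, there are finitely many $s_k\in S_i$ with $\im h\subseteq\bigcup_k\im s_k$. Since $Y$ is projective, $h$ factors through $\coprod_k\dom s_k$. The section $q_i$ lifts over this coproduct, and hence over $Y$. This proves the claim.

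Sheaves for $\T_\Phi$ preserve finite products, so the claim gives $\ABfour_\lambda$. Applied to the maps $0\to\ker(P_i\to Q_i)$, it also gives the corresponding statement for locally injective maps.

For $\ABsix_\lambda$, let $P_i$ be the colimit of $M_i$ computed in presheaves, and let $Q_i$ be its sheafification. Both preserve finite products. By what we have proved, $\prod_i Q_i$ is the sheafification of $\prod_i P_i$. Since $R$-modules satisfy $\ABsix$, the presheaf $\prod_iP_i$ is the presheaf colimit of the sheaves $\prod_i M_i(d_i)$, and the result follows.
\end{proof}

\begin{remark}\label{rem:all-filters}
Let $\Phi$ consist of all filters. If $X\notin I$, the complements of the members of $I$ generate a filter that no member of $I$ meets. So an ideal is $\Phi$-covering exactly when it contains $X$, and $\T_\Phi$ is the coherent topology. Proposition~\ref{prop:criterion} then recovers the known facts that this topology is subcanonical \cite[Proposition~6.8]{foundations} and satisfies $\ABfour$ and $\ABsix$ \cite[Lecture~II]{condensed}.
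\end{remark}

Our test classes will be built from the following form of the classical notion of initial compactness.

\begin{definition}
Let $\mu$ be an infinite cardinal. A subset $A$ of a compact Hausdorff space $X$ is \emph{${<}\mu$-compact} if, for every decreasing sequence $(K_\xi)_{\xi<\gamma}$ of closed subsets of $X$ that intersect $A$, with $0<\gamma<\mu$, the set $\bigcap_\xi K_\xi$ intersects $A$.
\end{definition}

By passing to cofinal subsequences, it suffices to consider infinite cardinals $\gamma$.

\begin{lemma}\label{lem:permanence}
The property of being ${<}\mu$-compact is preserved by intersections with closed sets, and by images and preimages under continuous maps of compact Hausdorff spaces.
\end{lemma}
\begin{proof}
The first two cases are immediate. If the sets $K_\xi$ intersect $f^{-1}(A)$, then the closed sets $f(K_\xi)$ have a common point $a\in A$. The compact fibre $f^{-1}(a)$ intersects each $K_\xi$, and hence their intersection.
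\end{proof}

\begin{lemma}\label{lem:descending}
Let $\Phi$ be a test class, let $\F\in\Phi(X)$ have a base of ${<}\mu$-compact sets, and let $(I_\xi)_{\xi<\mu}$ be $\Phi$-covering ideals on $X$. Then there is a decreasing sequence of sets $G_\xi\in I_\xi$, for $\xi<\mu$, each of which meets $\F$.
\end{lemma}
\begin{proof}
Suppose that $G_\eta$ has been chosen for $\eta<\xi$, and let $G$ be the intersection of these sets, with $G=X$ if $\xi=0$. By the hypothesis on the base, $G$ meets $\F$. Applying \ref{tc:lift} and \ref{tc:push} to the inclusion of $G$, we find a filter in $\Phi(X)$ that contains $G$ and all members of $\F$. Choose $F\in I_\xi$ meeting this filter and put $G_\xi=F\cap G$.
\end{proof}

\begin{lemma}\label{lem:cluster}
Let $I$ be a $\Phi$-covering ideal on $X$, let $A$ be $I$-closed, and let $\mathcal K$ be a family of closed subsets of $X$. If some filter in $\Phi(X)$ contains $A$ and all members of $\mathcal K$, then $A$ intersects $\bigcap\mathcal K$.
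\end{lemma}
\begin{proof}
Let $F\in I$ meet the filter. The compact set $A\cap F$ intersects every finite intersection of members of $\mathcal K$.
\end{proof}

\section{Two Grothendieck topologies}\label{sec:topologies}
The new covers in both constructions have the same shape. Let $\kappa$ be an infinite cardinal and $\UU$ a nonprincipal ultrafilter on $\kappa$. Define a sieve on $\beta\kappa$ by
\[
S_\UU=\{h\colon Y\to\beta\kappa \ :\ \kappa\cap\im h\notin\UU\}.
\]
It is not coherent, because $\kappa$ is not a finite union of sets outside $\UU$. Let $\kappa_\infty=\kappa\cup\{\infty\}$ be the one-point compactification of the discrete set $\kappa$, and let $I_\UU$ be the ideal of closed sets $F\subseteq\kappa_\infty$ with $\kappa\cap F\notin\UU$.

\begin{lemma}\label{lem:new-cover}
With this notation, the following hold.
\begin{enumerate}[label=\textup{\alph*)}]
\item If $I_\UU$ is $\Phi$-covering for a test class $\Phi$, then $S_\UU\in\T_\Phi$.
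\item Every filter on $\kappa_\infty$ with a base of ${<}\aleph_1$-compact sets is met by a member of $I_\UU$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q\colon\beta\kappa\to\kappa_\infty$ extend the identity of $\kappa$, and let $\GG\in\Phi(\beta\kappa)$. If $F\in I_\UU$ meets $q_*\GG$, then $q^{-1}(F)$ meets $\GG$. A map from a Stonean space with image $q^{-1}(F)$ lies in $S_\UU$, which proves a).

An infinite ${<}\aleph_1$-compact subset $A$ of $\kappa_\infty$ contains $\infty$: take distinct $a_n\in A\cap\kappa$ and consider the closed sets $\{a_k:k\ge n\}\cup\{\infty\}$. Hence every ${<}\aleph_1$-compact subset is closed. By compactness, a filter as in b) is met by a singleton, and singletons belong to $I_\UU$.
\end{proof}

\subsection{The $\kappa$-chain topology}
Fix an infinite cardinal $\kappa$.

\begin{definition}
For a compact Hausdorff space $X$, let
\begin{itemize}
\item $\Phi^0_\kappa(X)$ be the set of filters containing a set of cardinality less than $\kappa$;
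\item $\Phi^1_\kappa(X)$ be the set of filters having a base of at most $\kappa$ sets, all of them ${<}\kappa$-compact;
\item $\Phi^2_\kappa(X)$ be the set of filters having a base, of any size, of ${<}\kappa^+$-compact sets.
\end{itemize}
Let $\Phi_\kappa$ be their union. We call $\T_{\Phi_\kappa}$ the \emph{$\kappa$-chain topology}.
\end{definition}

Each of the three is a test class. For $\Phi^1_\kappa$ and $\Phi^2_\kappa$, take images and preimages of a base and use Lemma~\ref{lem:permanence}. For $\Phi^0_\kappa$, axiom \ref{tc:push} is clear. To check \ref{tc:lift}, choose a set-theoretic section $\sigma\colon f(Y)\to Y$ of $f$ and take the filter generated by the sets $\sigma(B\cap f(Y))$, for $B\in\F$.

\begin{proposition}\label{prop:chain}
The test class $\Phi_\kappa$ detects closed sets and is $\kappa$-stable. If $\UU$ is an ultrafilter on $\kappa$ all of whose members have cardinality $\kappa$, then $S_\UU$ is a covering sieve for the $\kappa$-chain topology.
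\end{proposition}
\begin{proof}
\emph{Detection of closed sets.} Let $I$ be a $\Phi_\kappa$-covering ideal on $X$ and let $A$ be $I$-closed. We apply Lemma~\ref{lem:cluster} three times. Let $(K_\xi)_{\xi<\gamma}$ be a decreasing sequence of closed sets intersecting $A$. If $\gamma<\kappa$, choose $a_\xi\in A\cap K_\xi$. The tails of this sequence generate a filter in $\Phi^0_\kappa(X)$ that contains $A$ and all $K_\xi$. So $A$ is ${<}\kappa$-compact. If $\gamma=\kappa$, it follows that the sets $A\cap K_\xi$ generate a filter in $\Phi^1_\kappa(X)$. So $A$ is ${<}\kappa^+$-compact. Finally, if $x\in\overline A$, it follows that the intersections of $A$ with the closed neighbourhoods of $x$ generate a filter in $\Phi^2_\kappa(X)$. So $x\in A$.

\emph{Stability.} Let $(I_\xi)_{\xi<\kappa}$ be $\Phi_\kappa$-covering ideals on $X$, with intersection $I$. If $D\subseteq X$ and $|D|<\kappa$, then $\overline D\in I$. Indeed, if $\overline D\notin I_\xi$, the sets $D\setminus F$ for $F\in I_\xi$ generate a filter in $\Phi^0_\kappa(X)$ that no member of $I_\xi$ meets. In particular, every filter in $\Phi^0_\kappa(X)$ is met by a member of $I$.

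Let $\F$ belong to $\Phi^1_\kappa(X)$ or $\Phi^2_\kappa(X)$, and take $(G_\xi)_{\xi<\kappa}$ from Lemma~\ref{lem:descending}. If $\F\in\Phi^2_\kappa(X)$, then $\bigcap_\xi G_\xi$ meets $\F$ and belongs to $I$. If $\F\in\Phi^1_\kappa(X)$, enumerate a base as $(B_\xi)_{\xi<\kappa}$, allowing repetitions, and choose $x_\xi\in B_\xi\cap G_\xi$. The closure $F$ of $\{x_\xi:\xi<\kappa\}$ meets $\F$. For every $\xi$ we have
\[
F\subseteq\overline{\{x_\eta:\eta<\xi\}}\cup G_\xi\in I_\xi,
\]
so $F\in I$.

\emph{The sieve $S_\UU$.} By Lemma~\ref{lem:new-cover}~a), it suffices to show that $I_\UU$ is $\Phi_\kappa$-covering. It contains the closure of every set of cardinality less than $\kappa$, which deals with $\Phi^0_\kappa$. Lemma~\ref{lem:new-cover}~b) deals with $\Phi^2_\kappa$, and with $\Phi^1_\kappa$ if $\kappa$ is uncountable. There remains the case of $\kappa=\aleph_0$ and a filter with a decreasing base $(B_n)_{n<\omega}$. Choose $x_n\in B_n$. If some value occurs infinitely often, the corresponding singleton meets the filter. Otherwise the sequence takes infinitely many values in $\omega$. Split these into two infinite sets. One of them is outside $\UU$, and its closure is a member of $I_\UU$ meeting the filter.
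\end{proof}

\subsection{The ultrafilter topology}
We now look for an $\aleph_1$-stable test class with a new cover of $\beta\omega$. The class $\Phi_{\aleph_1}$ does not provide one, since its covering ideals contain the closures of all countable sets. We will replace $\Phi^0_{\aleph_1}$ by a much smaller class, and use PFA to repair the diagonal argument in the proof of stability.

Assume PFA throughout this subsection: for every proper partial order and any $\aleph_1$ dense subsets, some filter intersects them all. It implies Martin's Axiom and $2^{\aleph_0}=\aleph_2$, and therefore has the following standard consequences (see \cite[Chapters~16 and~31]{jech}):
\begin{enumerate}[label=\arabic*)]
\item any $\aleph_1$ functions $\omega\to\omega$ are eventually dominated by a single function;
\item there is a nonprincipal ultrafilter $\V$ on $\omega$ such that, for any $\aleph_1$ members of $\V$, some member of $\V$ is contained in each of them up to a finite set.
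\end{enumerate}
Fix such an ultrafilter $\V$. A subset $A$ of a compact Hausdorff space is \emph{$\V$-closed} if it contains the limit along $\V$ of every sequence in $A$; this is Bernstein's ultrafilter compactness \cite{bernstein}. Such a set also contains the limit of any sequence $(a_n)$ with $\{n:a_n\in A\}\in\V$. Closed sets are $\V$-closed, and $\V$-closed sets are stable under intersections, and under images and preimages by continuous maps of compact Hausdorff spaces. A countable family $(A_n)$ of $\V$-closed sets with the finite intersection property has a common point, namely the limit of any sequence $a_n\in A_0\cap\dots\cap A_n$. In particular, $\V$-closed sets are countably compact and ${<}\aleph_1$-compact.

\begin{definition}
For a compact Hausdorff space $X$, let
\begin{itemize}
\item $\Psi^0(X)$ be the smallest $\V$-closed subset of $\beta X^\delta$ containing the principal ultrafilters;
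\item $\Psi^1(X)$ be the set of filters having a base of at most $\aleph_1$ sets, all of them $\V$-closed.
\end{itemize}
Put $\Psi=\Psi^0\cup\Psi^1\cup\Phi^2_{\aleph_1}$. We call $\T_\Psi$ the \emph{ultrafilter topology}.
\end{definition}

Taking images and preimages of bases shows that $\Psi^1$ is a test class. By minimality, $f_*$ maps $\Psi^0(Y)$ into $\Psi^0(X)$ for every function $f\colon Y\to X$, continuous or not. This gives \ref{tc:push} for $\Psi^0$. If $u\in\Psi^0(X)$ and $f(Y)\in u$, choose a function $\sigma\colon X\to Y$ such that $f\circ\sigma$ is the identity on $f(Y)$. Then $f_*\sigma_*u=u$, which gives \ref{tc:lift}. So $\Psi$ is a test class.

\begin{proposition}\label{prop:ultrafilter}
Assume \textup{PFA}. The test class $\Psi$ detects closed sets and is $\aleph_1$-stable. There is a nonprincipal ultrafilter $\UU$ on $\omega$ such that $S_\UU$ is a covering sieve for the ultrafilter topology.
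\end{proposition}

We prepare the proof with two lemmas.

\begin{lemma}\label{lem:iterated}
Let $u\in\Psi^0(X)$.
\begin{enumerate}[label=\textup{\alph*)}]
\item If $A\in u$ is $\V$-closed, then $\lim u\in A$.
\item If $(I_\xi)_{\xi<\omega_1}$ are $\Psi$-covering ideals on $X$, then $u$ contains a member of $I=\bigcap_\xi I_\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove these together with a third property:
\begin{enumerate}[label=\alph*), start=3]
\item for any sets $G_\xi\in u$, where $\xi<\omega_1$, there is a decreasing sequence $(H_k)_{k<\omega}$ in $u$ such that each $G_\xi$ contains some $H_k$.
\end{enumerate}
All three hold for principal ultrafilters. By minimality of $\Psi^0(X)$, it suffices to prove them when $u$ is the limit along $\V$ of ultrafilters $u_n\in\Psi^0(X)$ that have all three. Recall that $B\in u$ if and only if $\{n:B\in u_n\}\in\V$.

For a), the set of $n$ with $\lim u_n\in A$ belongs to $\V$, and $\lim u$ is the limit along $\V$ of the points $\lim u_n$.

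For b) and c), fix the ideals $I_\xi$ and choose $F_n\in u_n\cap I$. Let sets $G_\xi\in u$ be given, put $P_\xi=\{n:G_\xi\in u_n\}$, and choose $P\in\V$ with $P\setminus P_\xi$ finite for all $\xi$. By c) for the $u_n$, there are decreasing sequences $(H_{n,k})_k$ in $u_n$, consisting of subsets of $F_n$, and functions $f_\xi\colon\omega\to\omega$ such that $H_{n,f_\xi(n)}\subseteq G_\xi$ whenever $n\in P_\xi$. Let $f$ eventually dominate every $f_\xi$, and put
\[
H_k=\bigcup_{n\in P,\ n\ge k}H_{n,f(n)}.
\]
These sets belong to $u$, and each $G_\xi$ contains $H_k$ for large $k$. This proves c).

Since $u\in\Psi^0(X)$, we may carry out this construction with $G_\xi\in u\cap I_\xi$. For each $\xi$ there is then $k$ with $H_0\subseteq G_\xi\cup F_0\cup\dots\cup F_{k}\in I_\xi$. Hence $\overline{H_0}\in u\cap I$, which proves b).
\end{proof}

The next lemma is an instance of Balogh's method for countably compact spaces \cite{balogh}, with Todor\v{c}evi\'c's use of models as side conditions \cite{todorcevic}. We claim no originality for the forcing, and give the proof in order to have the exact statement needed.

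\begin{lemma}\label{lem:pfa}
Assume \textup{PFA}. Let $Z$ be a countably compact Hausdorff space with an open cover $\mathcal O$, and let $(Z_\xi)_{\xi<\omega_1}$ be a decreasing sequence of nonempty closed subsets. Then there are points $u_\xi\in Z_\xi$ such that, for every $\xi<\omega_1$, the set $\{u_\eta:\eta<\xi\}$ is covered by finitely many members of $\mathcal O$.
\end{lemma}
\begin{proof}
For $z\in Z$ choose $O(z)\in\mathcal O$ containing $z$. For $A\subseteq Z$, let $c(A)$ be the union of the closures of the countable subsets of $A$, so that $c(c(A))=c(A)$. Among the families of sets $H$ with $c(H)=H$, choose a maximal one $\HH$ that contains every $Z_\xi$ and has the finite intersection property. It is stable under finite intersections. Call $A$ \emph{large} if $c(A)\in\HH$. By maximality, a set that is not large is disjoint from some member of $\HH$.

Fix a sufficiently large regular cardinal $\chi$. A \emph{model} will be a countable elementary submodel of $H(\chi)$ containing the space $Z$, the function $O$, the sequence $(Z_\xi)$ and $\HH$ as elements. A \emph{pair} $(M,z)$ consists of a model $M$ and a point
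\[
z\in\bigcap_{H\in\HH\cap M}\overline{H\cap M}.
\]
By elementarity and countable compactness, every model occurs in a pair. For a pair $(M,z)$ and a subset $A$ of $Z$ with $A\in M$, we have:
\begin{equation}\label{eq:large}
z\in A\ \Longrightarrow\ A\text{ is large}\ \Longrightarrow\ z\in\overline{A\cap M}.
\end{equation}
Indeed, if $A$ is not large, it is disjoint from some $H\in\HH\cap M$, and $z\in\overline{H\cap M}\subseteq H$. If $A$ is large, then $z$ is in the closure of $c(A)\cap M$. Each point of the latter set is in the closure of a countable subset of $A$ that belongs to $M$, and so is in $\overline{A\cap M}$.

\emph{The partial order.} Order the pairs by $(M,z)<(M',z')$ if $(M,z)\in M'$. Let $\PP$ be the set of finite chains of pairs. For $(M,z)\in p\in\PP$, define a neighbourhood of $z$ by
\[
O_p(z)=\bigcap\{O(z') : (M',z')\in p,\ z\in O(z')\}.
\]
Put $q\le p$ if $q\supseteq p$ and the following holds: whenever $(N,y)\in q\setminus p$ and $(M,z)$ is the least pair of $p$ above it, $y\in O_p(z)$.

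To check transitivity, let $r\le q\le p$, let $(N,y)\in r\setminus q$, and let $(M,z)$ and $(M',z')$ be the least pairs above it in $p$ and in $q$ respectively. Then $z'\in O_p(z)$, either because these pairs coincide or because $q\le p$. Hence $y\in O_q(z')\subseteq O_p(z)$.

\emph{Properness.} Let $N$ be a countable elementary submodel of a much larger $H(\chi')$, containing $\PP$, $H(\chi)$ and the data above, and let $p\in\PP\cap N$. Then $M=N\cap H(\chi)$ is a model. Choose a pair $(M,z)$ and put $q=p\cup\{(M,z)\}$, so that $q\le p$. To see that $q$ is $(N,\PP)$-generic, let $D\in N$ be dense and open in $\PP$ and let $r\le q$ lie in $D$. We must find a member of $D\cap N$ compatible with $r$.

Put $r_0=r\cap M$, and list the other pairs of $r$ as $(M,z)=(M_1,z_1)<\dots<(M_k,z_k)$. Let $T_k\subseteq Z^k$ be the set of tuples $(y_1,\dots,y_k)$ for which some member of $D$ consists of $r_0$ followed by pairs $(N_1,y_1)<\dots<(N_k,y_k)$. For $j=k,\dots,1$, let
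\[
T_{j-1}=\bigl\{t\in Z^{j-1} : \{y\in Z:(t,y)\in T_j\}\text{ is large}\bigr\}.
\]
All these sets belong to $N\cap H(\chi)=M$. We have $(z_1,\dots,z_k)\in T_k$. If $(z_1,\dots,z_j)\in T_j$, then $\{y:(z_1,\dots,z_{j-1},y)\in T_j\}$ belongs to $M_j$ and contains $z_j$, so it is large by \eqref{eq:large}. By downward induction, $T_0$ contains the empty tuple.

Using the second implication of \eqref{eq:large} for $(M,z)$, we can now choose successively $y_1,\dots,y_k\in M\cap O_r(z)$ with $(y_1,\dots,y_j)\in T_j$ for each $j$. By elementarity, some $s\in D\cap N$ witnesses that $(y_1,\dots,y_k)\in T_k$. The pairs of $s\setminus r_0$ lie above $r_0$ and below $(M,z)$, and their points lie in $O_r(z)$. So $r\cup s$ is a common extension of $r$ and $s$, and $\PP$ is proper.

\emph{The sequence.} For each $\xi<\omega_1$, the conditions in which some model contains $\xi$ are dense, since a pair can always be added on top. Let $G$ be a filter on $\PP$ intersecting these dense sets. On the chain $\bigcup G$, the function $(M,z)\mapsto M\cap\omega_1$ is strictly increasing and unbounded in $\omega_1$. We may therefore enumerate this chain increasingly as $(M_\alpha,z_\alpha)_{\alpha<\omega_1}$. We have $\alpha\in M_{\alpha+1}$, so $Z_\alpha\in\HH\cap M_{\alpha+1}$ and $z_{\alpha+1}\in Z_\alpha$.

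We show by induction on $\alpha$ that $\{z_\eta:\eta\le\alpha\}$ is covered by finitely many members of $\mathcal O$. Choose $p\in G$ containing $(M_\alpha,z_\alpha)$. If $\eta<\alpha$ exceeds all the indices below $\alpha$ that occur in $p$, then $(M_\eta,z_\eta)$ belongs to an extension of $p$, and so $z_\eta\in O_p(z_\alpha)\subseteq O(z_\alpha)$. The remaining points, if any, are covered by the induction hypothesis for the largest such index. Thus $u_\xi=z_{\xi+1}$ is as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ultrafilter}]
\emph{Detection of closed sets.} Let $I$ be $\Psi$-covering on $X$ and let $A$ be $I$-closed. For a sequence $a\colon\omega\to A$, the ultrafilter $a_*\V$ lies in $\Psi^0(X)$, and it contains $A$ and all closed neighbourhoods of its limit. By Lemma~\ref{lem:cluster}, $A$ is $\V$-closed. If $(K_\xi)_{\xi<\omega_1}$ is a decreasing sequence of closed sets intersecting $A$, the sets $A\cap K_\xi$ therefore generate a filter in $\Psi^1(X)$. By the same lemma, $A$ is ${<}\aleph_2$-compact. Using $\Phi^2_{\aleph_1}$ as in Proposition~\ref{prop:chain}, we conclude that $A$ is closed.

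\emph{Stability.} Let $(I_\xi)_{\xi<\omega_1}$ be $\Psi$-covering ideals on $X$ with intersection $I$, and let $\F\in\Psi(X)$. If $\F\in\Psi^0(X)$, it is met by a member of $I$ by Lemma~\ref{lem:iterated}~b). Otherwise take $(G_\xi)_{\xi<\omega_1}$ from Lemma~\ref{lem:descending}. If $\F\in\Phi^2_{\aleph_1}(X)$, then $\bigcap_\xi G_\xi\in I$ meets $\F$.

Suppose finally that $\F$ has a base $(B_\xi)_{\xi<\omega_1}$ of $\V$-closed sets. The sets
\[
A_\xi=G_\xi\cap\bigcap_{\eta\le\xi}B_\eta
\]
are decreasing and $\V$-closed. They are nonempty, being countable intersections of $\V$-closed sets with the finite intersection property. Consider the countably compact subspace $Z=\Psi^0(X)$ of $\beta X^\delta$ and its nonempty closed subsets $Z_\xi=\{u\in Z:A_\xi\in u\}$. By Lemma~\ref{lem:iterated}~b), the open sets $\{u\in Z:F\in u\}$, for $F\in I$, cover $Z$. Lemma~\ref{lem:pfa} gives $u_\xi\in Z_\xi$ and $F_\xi\in I$ such that $F_\xi\in u_\eta$ for all $\eta<\xi$.

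Put $x_\xi=\lim u_\xi$. By Lemma~\ref{lem:iterated}~a), $x_\xi\in A_\xi$, so the closure $F$ of $\{x_\xi:\xi<\omega_1\}$ meets $\F$. Moreover $x_\eta\in F_\xi$ for $\eta<\xi$, and $x_\eta\in G_\xi$ for $\eta\ge\xi$. Hence $F\subseteq F_\xi\cup G_\xi\in I_\xi$ for every $\xi$, and $F\in I$.

\emph{The sieve $S_\UU$.} The set $\Psi^0(\omega_\infty)$ is obtained from a countable set by adding limits of sequences along $\V$, repeated $\omega_1$ times. It therefore has at most $2^{\aleph_0}$ elements. There are $2^{2^{\aleph_0}}$ nonprincipal ultrafilters on $\omega$, so we can choose one, $\UU$, whose image on $\omega_\infty$ is not in $\Psi^0(\omega_\infty)$. Every $u\in\Psi^0(\omega_\infty)$ then contains a set $B$ with $B\cap\omega\notin\UU$, and $B\cup\{\infty\}\in u\cap I_\UU$. The other filters in $\Psi(\omega_\infty)$ fall under Lemma~\ref{lem:new-cover}~b). So $I_\UU$ is $\Psi$-covering, and Lemma~\ref{lem:new-cover}~a) applies.
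\end{proof}

\section{Condensed mathematics}\label{sec:condensed}
It remains to combine the obstruction of~\S\ref{sec:subcanonical} with the examples of~\S\ref{sec:topologies}.

\begin{theorem}\label{thm:bounds}
Let $\kappa$ be an infinite cardinal and let $\lambda=\min(2^\kappa,\kappa^{++})$.
\begin{enumerate}[label=\textup{\alph*)}]
\item If a subcanonical topology on $\C$ satisfies $\ABfour_\lambda$ or $\ABsix_\lambda$, then all its covering sieves on spaces of density at most $\kappa$ are coherent.
\item There is a subcanonical refinement of the coherent topology on $\C$ which satisfies $\ABfour_\kappa$ and $\ABsix_\kappa$ and has a covering sieve on $\beta\kappa$ that is not coherent.
\end{enumerate}
\end{theorem}
\begin{proof}
a) Suppose that $S$ is a covering sieve that is not coherent, on an object $X$ of density at most $\kappa$. Then $X$ is nonempty, and there is a continuous surjection $q\colon\beta\kappa\to X$. The covering sieve $q^*S$ is not coherent either. Take $Z$, $W$ and the maps $g_i\colon Z\to\beta\kappa$ from Proposition~\ref{prop:collapse}. By Proposition~\ref{prop:refine}, there is a covering sieve $S'$ on $Z$ such that no $g_i\circ h$ with $h\in S'$ is surjective. For $h\in S'$, it follows that $W\cap\im h$ is closed, so that $h^{-1}(W)$ is clopen. By Lemma~\ref{lem:points}~b), the characteristic function of $W$ is locally constant. This is a contradiction, since $W$ is not closed.

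b) The $\kappa$-chain topology has these properties, by Propositions~\ref{prop:topology}, \ref{prop:criterion} and~\ref{prop:chain}.
\end{proof}

\begin{theorem}\label{thm:finest}
The coherent topology is the finest subcanonical topology on $\C$ satisfying $\ABfour$. It is also the finest one satisfying $\ABsix$.
\end{theorem}
\begin{proof}
The coherent topology is subcanonical and satisfies both axioms, by Remark~\ref{rem:all-filters}. For any subcanonical topology satisfying one of them, Theorem~\ref{thm:bounds}~a) applies to every $\kappa$, so all its covering sieves are coherent.
\end{proof}

\begin{theorem}\label{thm:independence}
The following statement is true under the continuum hypothesis and false under \textup{PFA}: for every subcanonical topology on $\C$ satisfying $\ABfour_{\aleph_1}$, all covering sieves on separable spaces are coherent. The same holds with $\ABsix_{\aleph_1}$ in place of $\ABfour_{\aleph_1}$.
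\end{theorem}
\begin{proof}
Under the continuum hypothesis, this is Theorem~\ref{thm:bounds}~a) for $\kappa=\aleph_0$. Under PFA, the ultrafilter topology is subcanonical, satisfies both axioms and has a covering sieve on $\beta\omega$ that is not coherent, by Propositions~\ref{prop:criterion} and~\ref{prop:ultrafilter}.
\end{proof}

\begin{corollary}
The following hold.
\begin{enumerate}[label=\textup{\alph*)}]
\item The coherent topology is the only subcanonical topology on $\C$ that contains the regular and extensive topologies and satisfies $\ABfour$ or $\ABsix$.
\item A subcanonical topology on $\C$ whose sheaves of $R$-modules have enough projectives is contained in the coherent topology.
\item The canonical topology on $\C$ satisfies neither $\ABfour_\lambda$ nor $\ABsix_\lambda$ for $\lambda=\min(2^{\aleph_0},\aleph_2)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The regular and extensive topologies generate the coherent one \cite[Propositions~5.9 and~7.1]{foundations}, and enough projectives imply $\ABfour$. So a) and b) follow from Theorem~\ref{thm:finest}. The canonical topology contains the $\aleph_0$-chain topology, so c) follows from Theorem~\ref{thm:bounds}.
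\end{proof}

\begin{remark}
Subcanonicity cannot be dropped from Theorem~\ref{thm:finest}. The principal ultrafilters form a test class that is $\lambda$-stable for every $\lambda$. Its topology, in which all jointly surjective families cover, is strictly finer than the coherent one and satisfies $\ABfour$ and $\ABsix$. On the other hand, subcanonicity entered the proof of Theorem~\ref{thm:bounds}~a) only through Lemma~\ref{lem:points}, so there it suffices that the discrete space $\{0,1\}$ represents a sheaf.
\end{remark}

\begin{remark}
By Theorem~\ref{thm:bounds}, for either axiom the least number of factors that suffices for spaces of density at most $\kappa$ is $\kappa^+$ or $\kappa^{++}$. It is $\kappa^+$ whenever $2^\kappa=\kappa^+$, and Theorem~\ref{thm:independence} shows that the value $\kappa^{++}$ occurs for $\kappa=\aleph_0$ under PFA. We do not know whether the larger value can occur for an uncountable $\kappa$.
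\end{remark}

\end{document}
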